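\documentclass{amsart}
\usepackage{amssymb,amsmath,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\US}{\mathcal{U}}

\begin{document}

\title[When dirty derivatives suffice]{When dirty derivatives suffice: a non-trapping criterion for Lagrangian systems with periodic inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dirty derivative cannot follow a motion much faster than its bandwidth, while a mechanical system can be started at any speed. We determine when this matters for frictionless, fully actuated Lagrangian systems with periodic inertia, driven through decoupled linear actuators of any order that are stable or have a measured output. Dirty derivatives of constant bandwidth achieve global tracking of bounded references, with exponential damping of large velocities and a linear disturbance gain, if and only if the free motion escapes at a linear rate in spite of small impulses. This holds if and only if the free motion conserves a Lipschitz momentum that points along its drift. When it fails, no position feedback of linear growth achieves such damping. The condition holds whenever the inertia depends on a single coordinate, as it does for every two-joint revolute arm. For these systems we also obtain global asymptotic tracking, at every relative degree, by linear feedback and a feedforward term.
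\end{abstract}

\maketitle

\section{Introduction}

Mechanical systems are usually equipped with position sensors, and the velocities that a controller needs are obtained by differentiating the measurements through a low-pass filter. The result is known as a dirty derivative. It requires no model and its bandwidth is fixed once and for all. It is natural to ask for which plants such a simple device can take the place of an observer.

Marchi, Fraile and Tabuada \cite{MFT} proved that dirty derivatives of any order and of sufficiently large bandwidth stabilize linear plants in controller form whose first state is measured. Kuang \cite{Kua} revisited this result in the frequency domain. The motivation in \cite{MFT} came from Lagrangian systems. With direct torque control, one dirty derivative gives global regulation of these systems \cite{BN,OLKP}, and it gives global tracking in the presence of viscous friction \cite{NH}. Lor\'ia \cite{Lor13,Lor16} stated a global tracking theorem without friction. His extension to relative degree greater than two, as \cite{MFT} points out, combines dirty derivatives with an observer. Designs built on model-based observers give global tracking for general inertia matrices under direct torque control \cite{ROS,FSF}, and simpler observers exist when a change of coordinates removes the terms quadratic in the velocity \cite{VOSS}.

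These quadratic terms are what separates the Lagrangian problem from the linear one. Doubling the speed of a free motion doubles all of its frequencies, so no bandwidth is large enough for all initial conditions. At high speed a dirty derivative sees only the average drift of the motion. Whether that is enough to remove the energy depends on the geodesics of the inertia metric.

In this paper we turn this observation into a necessary and sufficient condition. We consider periodic inertia matrices and decoupled linear actuators of any order, which are either stable or have a measured output. We ask for global tracking of a bounded reference and for the property that true velocity feedback provides: large velocities decay exponentially, with a linear gain from disturbances. Theorem~\ref{thm:main} shows that dirty derivatives achieve this exactly when the free motion is \emph{non-trapping}, and that otherwise no position feedback of linear growth does. It also shows that non-trapping is equivalent to a conservation law. The criterion does not depend on the relative degree. It plays the role that the geometric control condition \cite{BLR} plays for the damping of waves.

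Theorem~\ref{thm:linear} verifies the criterion when the inertia depends on one coordinate, and shows that a linear controller with feedforward then gives global asymptotic tracking. This covers all two-joint revolute arms, with rigid or elastic joints. Finally, Proposition~\ref{prop:trap} shows that trapping can destroy stability even without disturbances. It gives a trapping system on which the controller of \cite[Theorem 4]{Lor13} has unbounded solutions for all positive gains, so that theorem does not hold as stated there.

\section{Preliminaries}

The dirty derivatives of a signal $\nu$, with bandwidth $\mu>0$, are defined by $\widehat\nu_0=\nu$ and
\begin{equation}\label{eq:dirty}
\widehat\nu_i=\mu(\widehat\nu_{i-1}-z_i),\qquad \dot z_i=\widehat\nu_i,\qquad i\ge1.
\end{equation}
The transfer function from $\nu$ to $\widehat\nu_i$ is $(\mu s/(s+\mu))^i$. The initial values of the $z_i$ are arbitrary.

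Throughout the paper, $M(q)$ is a smooth, symmetric, positive definite $n\times n$ matrix that is $2\pi$-periodic in each coordinate of $q\in\R^n$. Positions are measured in $\R^n$, so full turns are counted. We write $C(q,v)$ for the Coriolis matrix given by the Christoffel symbols. It is linear in $v$ and satisfies $\dot M=C+C^T$. We denote the Euclidean norm by $|\cdot|$, and set $|v|_q=(v^TM(q)v)^{1/2}$ and $a_+=\max\{a,0\}$.

The \emph{force} along a curve $\gamma$ is $f=M(\gamma)\ddot\gamma+C(\gamma,\dot\gamma)\dot\gamma$, and its \emph{impulse} is $\int|f|\,dt$. Curves with zero force are called free motions, or geodesics. Those of unit speed define a flow $\Phi_t$ on the compact manifold
\[
\US=\{(q,v)\in\T^n\times\R^n:\ |v|_q=1\}.
\]
For $x\in\US$ we let $\gamma_x$ be the free motion with initial state $x$, lifted to $\R^n$.

\begin{definition}\label{def:nt}
The matrix $M$ is \emph{non-trapping} if there exists $\delta>0$ such that every $C^2$ curve $\gamma:[0,\ell]\to\R^n$ with $\ell\ge1/\delta$, $|\dot\gamma(0)|_{\gamma(0)}=1$ and impulse at most $\delta$ satisfies
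\[
\max_{0\le t\le \ell}|\gamma(t)-\gamma(0)|\ge\delta\ell .
\]
Otherwise $M$ is \emph{trapping}.
\end{definition}

\begin{definition}\label{def:mom}
A \emph{drift momentum} for $M$ is a Lipschitz map $J:\US\to\R^n$ such that $J\circ\Phi_t=J$ for all $t$ and, for some $T>0$,
\begin{equation}\label{eq:drift}
J(x)^T\big(\gamma_x(T)-\gamma_x(0)\big)>0\qquad\text{for all }x\in\US.
\end{equation}
\end{definition}

If $M$ is constant, then $Mv$ is a drift momentum. In general $J$ need not be smooth or linear in $v$, and it need not come from a symmetry.

\section{Problem Statement}

We consider the system
\begin{equation}\label{eq:plant}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)+Kq=\tau+d,\qquad
\sum_{i=0}^mA_i\tau^{(i)}=u,
\end{equation}
with input $u\in\R^n$ and a locally integrable disturbance $d$. The gravity term $g$ is smooth and periodic, and $K$ is a constant stiffness matrix, possibly zero. The matrices $A_i$ are constant and diagonal, with $A_m=I$. The relative degree from $u$ to $q$ is $m+2$, and $m=0$ means $\tau=u$.

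We measure $q$. If $\det\sum_iA_is^i$ is not a Hurwitz polynomial, we also measure $\tau$. No derivative of $q$ or $\tau$ is measured.

A \emph{reference} is a $C^{m+2}$ curve $q_d$ with $q_d$, $\dot q_d$ and $\ddot q_d$ bounded. We write $v=\dot q$, $e=q-q_d$ and $w=\dot e$. Let $X$ be the error state of the closed loop, including the actuator and the controller. Our goal is to obtain the following two properties.
\begin{enumerate}[label=(P\arabic*)]
\item For $d=0$, the equilibrium $X=0$ is uniformly globally asymptotically stable.
\item There exist $c,\alpha>0$ such that all solutions satisfy, for $t\ge t_0$,
\[
|w(t)|\le c\Big(1+\mathrm e^{-\alpha(t-t_0)}|X(t_0)|+\int_{t_0}^t\mathrm e^{-\alpha(t-r)}|d(r)|\,dr\Big).
\]
\end{enumerate}
For $m=0$, the velocity feedback $\tau=g(q)+Kq-\dot q$ has property (P2) whatever $M$ is, as one sees by differentiating $|v|_q$. The question is whether this property survives without the velocity sensor.

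To state a converse, we use a much larger class of controllers and a weaker requirement. A \emph{position feedback of linear growth} is a causal map $\mathcal F$ from position histories to measurable torque histories such that, for each $T$, there is $L_T$ with
\[
\sup_{[0,T]}|\mathcal F[q]|\le L_T\Big(1+\sup_{[0,T]}|q|\Big).
\]
The actuator is regarded as part of $\mathcal F$. Every globally Lipschitz dynamic controller defines such a map once its initial state and that of the actuator are fixed. Delays, sampling and time dependence are allowed. We say that $\mathcal F$ \emph{brakes} the system if there exist $T,c>0$ and $\lambda_0<1$ such that every solution of the first equation in \eqref{eq:plant}, with $\tau=\mathcal F[q]$ and $q(0)\in[0,2\pi]^n$, satisfies
\begin{equation}\label{eq:brake}
|v(T)|_{q(T)}\le\lambda_0|v(0)|_{q(0)}+c\Big(1+\int_0^T|d|\,dt\Big).
\end{equation}

\section{General Output Feedback}

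Let $\vartheta$ be the first dirty derivative of $e$ with bandwidth $\sigma$, and let $\nu$ be the torque correction that we would like to apply:
\begin{equation}\label{eq:nu}
\vartheta=\sigma(e-z),\qquad\dot z=\vartheta,\qquad
\nu=Ke-k_p\psi(e)-k_d\vartheta .
\end{equation}
In this section $\psi$ is the saturation $S(e)=e/\sqrt{1+|e|^2}$. To pass $\nu$ through the actuator, we combine its dirty derivatives \eqref{eq:dirty} into
\begin{equation}\label{eq:xi}
\xi_i=\sum_{j=0}^{m-i}\binom{m-i}{j}(-\mu)^{-j}\,\widehat\nu_{i+j},\qquad 0\le i\le m.
\end{equation}
For $i<m$, Pascal's rule gives $\xi_i=\sum_j\binom{m-i-1}{j}(-\mu)^{-j}z_{i+j+1}$. Hence $\dot\xi_i=\xi_{i+1}$, and \eqref{eq:xi} acts as a command filter in the sense of \cite{FPSD}. The controller is
\begin{equation}\label{eq:u}
\begin{aligned}
u&=\sum_{i=0}^mA_i\big(\tau_d^{(i)}+\xi_i\big)+u_0,\\
\tau_d&=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+g(q_d)+Kq_d .
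\end{aligned}
\end{equation}

The torque error $\tilde\tau=\tau-\tau_d-\xi_0$ obeys $\sum_iA_i\tilde\tau^{(i)}=u_0$. If the actuator is stable we take $u_0=0$. Otherwise $\tilde\tau$ is measured, and each of its components is the first state of a linear system in controller form. By the main theorem of \cite{MFT}, a stabilizing linear state feedback for such a system remains stabilizing when the state is replaced by dirty derivatives of large enough bandwidth. We let $u_0$ be this feedback. In both cases $\tilde\tau$ is an output of a fixed, autonomous, exponentially stable linear system, whose state we call $\eta$.

The error state of the closed loop is
\[
X=(e,w,\vartheta,\varepsilon,\eta),\qquad
\varepsilon=(\widehat\nu_1/\mu,\dots,\widehat\nu_m/\mu^m),
\]
where $\varepsilon$ and $\eta$ are absent if $m=0$.

\begin{remark}
The functions $M$, $C$ and $g$ enter the control law only through $\tau_d$, which can be computed offline. A drift momentum is used in the analysis, but the controller does not evaluate it.
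\end{remark}

Our main result is the following. All proofs are given in the appendix.

\begin{theorem}\label{thm:main}
For every system \eqref{eq:plant} satisfying the assumptions of Sections 2 and 3, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $M$ is non-trapping.
\item $M$ has a drift momentum.
\item For every reference there is $\underline k>0$ with the following property. For all $k_p\ge k_d>\underline k$ there is $\underline\sigma$, and for all $\sigma>\underline\sigma$ there is $\underline\mu$, such that for all $\mu>\underline\mu$ the controller \eqref{eq:nu}--\eqref{eq:u} with $\psi=S$ achieves {\rm(P1)} and {\rm(P2)}.
\item Some position feedback of linear growth brakes the system.
\end{enumerate}
\end{theorem}

The proof gives $\underline\mu=c\sigma^2$ with $c$ independent of $\sigma$. Since (i) involves only $M$, a system that can be braked with direct torque control by any position feedback of linear growth can also be controlled by dirty derivatives through every actuator in our class.

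\section{A Linear Control Extension}

The saturation in \eqref{eq:nu} prevents a large position error from bending a fast motion. It can be removed for an important class of systems, and the feedback then becomes linear and time-invariant, as it is in \cite{MFT}.

\begin{theorem}\label{thm:linear}
Under the same assumptions, suppose that $M$ depends on only one coordinate of $q$. Then the statements of Theorem~\ref{thm:main} hold. Moreover, with gains and bandwidths quantified as in {\rm(iii)}, the controller \eqref{eq:nu}--\eqref{eq:u} with $\psi(e)=e$ achieves {\rm(P1)}.
\end{theorem}

The variation of $M$ may be arbitrarily large. We do not claim (P2) for the linear controller.

\section{Examples}

\subsection{Non-trapping systems}
The inertia of a serial arm on a fixed base does not depend on its first joint angle. Theorem~\ref{thm:linear} therefore applies to every arm with two revolute joints, planar or not. It also applies to the four-joint SCARA arm with a balanced wrist, whose inertia depends only on the elbow angle.

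The joints may be elastic. Consider the usual model
\[
M(q)\ddot q+C(q,\dot q)\dot q+g(q)+K(q-q_r)=0,\qquad
M_r\ddot q_r+B_r\dot q_r+K(q_r-q)=u_r,
\]
with rotor angles $q_r$ and diagonal matrices $K,M_r>0$ and $B_r\ge0$. It has the form \eqref{eq:plant} with $m=2$, $\tau=Kq_r$ and $u=KM_r^{-1}(u_r+Kq)$. If $B_r>0$, the arms above are globally tracked by a linear controller that reads only the link positions. If $B_r=0$, it also reads the rotor angles. No friction on the links is needed in either case.

Symmetry is not necessary for non-trapping. Let $M=(m_1(q_1)+\dots+m_n(q_n))I$, with periodic functions $m_i>m_0>0$, and let $p=Mv$. On $\US$ the quantities $I_i=p_i^2-m_i(q_i)$ are conserved and sum to zero. Where $I_i+m_0\ge0$, the component $p_i$ is bounded away from zero. Hence $J_i=\operatorname{sign}(p_i)(I_i+m_0)_+$ is Lipschitz and conserved. Some $I_i$ is nonnegative, so $J^Tv>0$ on $\US$, and $J$ is a drift momentum.

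\subsection{Trapping systems}
If some free motion of unit speed is bounded in $\R^n$, then $M$ is trapping. The same is true if $\Phi$ has a dense orbit. Indeed, a drift momentum would then be constant, and \eqref{eq:drift} would fail for a motion or for its reverse.

For a concrete case, take $n=2$ and polar coordinates $(r,\theta)$. On the annulus $1/2\le r\le2$ define
\begin{equation}\label{eq:neck}
\dot q^TM(q)\dot q=\dot r^2+\beta(r)(\dot\theta+\dot r)^2,\qquad\beta(r)=r+1/r.
\end{equation}
Extend $M$ to a smooth, periodic, positive definite matrix by a partition of unity. Since $\beta'(1)=0$, the unit circle is a geodesic, and $M$ is trapping.

\begin{proposition}\label{prop:trap}
Let $M$ be given by \eqref{eq:neck}, let $g=0$, $K=0$, $d=0$, $m=0$, and let $q_d(t)=(\cos t,\sin t)$. For all $k_p,k_d,\sigma>0$, the controller
\begin{equation}\label{eq:loria}
\tau=M(q)\ddot q_d+C(q,\dot q_d)\dot q_d-k_pe-k_d\vartheta
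\end{equation}
produces a solution with $q$ bounded and $|\dot q(t)|\to\infty$.
\end{proposition}

Up to the names of the gains, \eqref{eq:loria} is controller (13) of \cite{Lor13}, and the example meets the assumptions of Theorem 4 there. The step of that proof that fails is inequality (21), which bounds $\dot\vartheta$ independently of the initial state.

\section{Conclusion}

For the Lagrangian systems considered here, a single property of the inertia matrix decides whether dirty derivatives can provide global tracking together with robust exponential damping of large velocities. When they cannot, no position feedback of linear growth provides that damping.

Two questions are not settled by our results. The first is to characterize (P1) alone, since global regulation with $m=0$ is possible for trapping systems as well \cite{BN,OLKP}. The second is to find the corresponding criterion for unstable actuators whose output is not measured.

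\section{Appendix}

The letter $c$ denotes a positive constant that may change from line to line.

\subsection{Proof of Theorem \ref{thm:main}}
We prove the implications in cyclic order.

\subsubsection*{Proof that (i) implies (ii)}
We build conserved quantities from the strong chains of Easton \cite{Eas}, in the manner of Fathi and Pageault \cite{FP}. We then assign directions to them using Schwartzman's asymptotic cycles \cite{Sch}.

A \emph{chain} is a finite sequence of forward flights along $\Phi$ and instantaneous jumps in $\US$. Its \emph{duration} is the total flight time. Its \emph{cost} is the sum of the lengths of its jumps, measured in $\T^n\times\R^n$. We lift a chain to $\R^n$ so that its jumps keep their lengths.

\begin{lemma}\label{lem:smooth}
The position along a lifted chain of integer duration $\ell$ and cost $b\le1$ stays within $cb$ of a smooth curve $\gamma:[0,\ell]\to\R^n$ that has unit initial speed and impulse at most $cb$. The constant $c$ depends only on $M$.
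\end{lemma}

\begin{proof}
Let $\gamma_i$ be the free motion that has the state of the chain at time $i$, after any jumps at that time. Let $b_i$ be the cost spent during $(i,i+1]$. The maps $\Phi_t$, $|t|\le1$, and their lifts are uniformly Lipschitz. So on $[i,i+1]$ the chain is within $cb_i$ of $\gamma_i$, and $\gamma_{i+1}-\gamma_i$ has $C^2$ norm at most $cb_i$.

Fix a smooth function $\phi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[i,i+1]$ put
\[
\gamma(t)=\gamma_i(t)+\phi(t-i)\big(\gamma_{i+1}(t)-\gamma_i(t)\big).
\]
The pieces join smoothly. The force along $\gamma_i$ is zero, so the force along $\gamma$ is at most $cb_i$ on $[i,i+1]$. Summing over $i$ finishes the proof.
\end{proof}

\emph{Step 1: conserved quantities.}
Let $\rho(x,y)$ be the infimum of the costs of chains from $x$ to $y$. It satisfies the triangle inequality and is bounded by the distance, so it is $1$-Lipschitz in each argument.

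For $t\ge0$ we have $\rho(x,\Phi_tx)=0$. If $x$ is recurrent, we also have $\rho(\Phi_tx,x)=0$. The flow preserves the Liouville measure, so recurrent points are dense, and the last identity extends to all $x$ by continuity. It follows that each function $\rho(x,\cdot)$ is constant along the flow.

The function $\rho(y,\cdot)$ therefore changes along any chain by at most the cost of that chain. Taking chains from $x$ to $y$ gives $\rho(y,x)\le\rho(x,y)$, so $\rho$ is symmetric. Consequently
\[
\Lambda_x=\{y\in\US:\rho(x,y)=0\}
\]
is compact and invariant, and $\rho$ vanishes on $\Lambda_x\times\Lambda_x$.

\emph{Step 2: no invariant probability measure on $\Lambda_x$ has zero mean velocity.}
Suppose that one does, and fix an integer $N\ge1$. By Birkhoff's theorem, the limit
\[
v_\infty(y)=\lim_{t\to\infty}\big(\gamma_y(t)-\gamma_y(0)\big)/t
\]
exists almost everywhere and has mean zero. Hence there are points $y_1,\dots,y_k\in\Lambda_x$, and positive weights $\lambda_i$ with sum one, such that $|\sum_i\lambda_iv_\infty(y_i)|<1/N$.

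Any two points of $\Lambda_x$ are joined by a chain of cost less than $1/(kN^2)$. These chains can be chosen with a common bound $D$ on their durations: choose chains between the points of a sufficiently fine finite net, and add one jump at each end.

For a large integer $T$, form a cycle as follows. Fly from $y_1$ for time $\lambda_1T$ and follow one of these chains to $y_2$. Fly for time $\lambda_2T$, and continue in this way until returning to $y_1$. The numbers $k$ and $D$ do not depend on $T$. So, for large $T$, the duration of the cycle lies in $[T,2T]$ and its net displacement in $\R^n$ is at most $2T/N$.

Repeat the cycle $N$ times and stop at time $\ell=NT$. The total cost is at most $1/N$. At any time, the completed cycles contribute a displacement of at most $2T$, and the current one contributes at most $cT$. Lemma~\ref{lem:smooth} gives a curve with unit initial speed, impulse at most $c/N$, and
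\[
\max_{0\le t\le\ell}|\gamma(t)-\gamma(0)|\le c\ell/N ,
\]
where $c$ depends only on $M$. For large $N$ this contradicts (i).

\emph{Step 3: the momentum.}
The mean velocities of the invariant probability measures on $\Lambda_x$ form a compact convex set, which does not contain zero. So there is $a_x\in\R^n$ such that $a_x^Tv$ has positive mean for each of these measures. For some $T_x>0$ we then have
\begin{equation}\label{eq:local}
a_x^T\big(\gamma_y(T_x)-\gamma_y(0)\big)>0\qquad\text{for all }y\in\Lambda_x.
\end{equation}
Otherwise, time averages along longer and longer orbit segments violating \eqref{eq:local} would accumulate on an invariant measure for which the mean is not positive.

The sets $\{y:\rho(x,y)\le r\}$ are compact and invariant, and they decrease to $\Lambda_x$ as $r\to0$. Thus \eqref{eq:local} holds on one of them, say for $r=r_x>0$, with a positive lower bound. By iteration, $a_x^T(\gamma_y(t)-\gamma_y(0))\to\infty$ as $t\to\infty$, uniformly on that set.

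Choose finitely many points $x_i$ such that the open sets $\{\rho(x_i,\cdot)<r_{x_i}\}$ cover $\US$, and define
\[
J(y)=\sum_i\big(r_{x_i}-\rho(x_i,y)\big)_+\,a_{x_i}.
\]
This map is Lipschitz and conserved. For large $T$, every term with a nonzero coefficient contributes positively to \eqref{eq:drift}, and there is always such a term. \qed

\subsubsection*{Proof that (ii) implies (iii)}
The usual strict Lyapunov function for \eqref{eq:nu} contains the product of $Mv$ and $\vartheta$, whose derivative has a cubic Coriolis term. We replace $Mv$ by the conserved quantity $J$, which produces no such term. The resulting function is analogous to the escape functions of scattering theory \cite{MRS}. As in \cite{NH}, we first obtain an ultimate bound and then argue inside it.

\begin{lemma}\label{lem:escape}
If $M$ has a drift momentum, there are locally Lipschitz functions $J(q,v)\in\R^n$ and $h(q,v)\in\R$, with $|J|+|h|\le c|v|$, such that along every motion with locally integrable force $f$, almost everywhere,
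\begin{equation}\label{eq:escape}
|\dot J|\le c|f|,\qquad J^Tv+\dot h\ge|v|_q^2-c|f|.
\end{equation}
\end{lemma}

\begin{proof}
By compactness, we can scale the drift momentum so that the left side of \eqref{eq:drift} is at least $T$. On $\US$ set
\[
h(x)=\frac1T\int_0^TJ(x)^T\big(\gamma_x(t)-\gamma_x(0)\big)\,dt.
\]
Since $J$ is conserved, the derivative of $h$ along $\Phi$ is
\[
J^T\big(\gamma_x(T)-\gamma_x(0)\big)/T-J^Tv\ \ge\ 1-J^Tv .
\]
Extend $J$ and $h$ to be positively homogeneous of degree one in $v$. They are locally Lipschitz, and they are globally Lipschitz in $v$, uniformly in $q$. By scaling, \eqref{eq:escape} holds for free motions of any speed.

Now consider a forced motion. For almost every $t$, its state at time $t+r$ differs by $(0,rM^{-1}f(t))+o(r)$ from that of the free motion with the same state at time $t$. Taking difference quotients of the absolutely continuous functions $J$ and $h$ along the motion gives \eqref{eq:escape}.
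\end{proof}

From now on $\sigma\ge1$ and $\omega=\sigma^2/\mu\le1$. Note that $\mu\ge1/\omega$. The constants $c$ may depend on the plant, the torque loop, the reference and $k_p,k_d$, but they do not depend on $\sigma$ or $\mu$. Steps 1 and 3 are written for both $\psi=S$ and $\psi(e)=e$.

\emph{Step 1: the energy balance.}
By \eqref{eq:xi}, we have $\tau=\tau_d+\nu+\Delta$ with $|\Delta|\le c(|\varepsilon|+|\eta|)$. The force along $q$ is thus
\begin{equation}\label{eq:force}
f=f_0-k_p\psi(e)-k_d\vartheta+\Delta+d,
\end{equation}
where $f_0=\tau_d-Kq_d-g(q)$ is bounded. Also $\dot\vartheta=\sigma(w-\vartheta)$, so $|\dot\nu|\le c\sigma(|w|+|\vartheta-w|)$.

From \eqref{eq:dirty} we get $\dot\varepsilon_i=\dot\nu-\mu\sum_{j\le i}\varepsilon_j$. Since $2\sum_{j\le i}\varepsilon_i^T\varepsilon_j=|\varepsilon|^2+|\sum_i\varepsilon_i|^2$, where the first sum is over both indices, it follows that
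\begin{equation}\label{eq:eps}
\begin{aligned}
\frac d{dt}|\varepsilon|^2&\le-\mu|\varepsilon|^2+2\sqrt m\,|\varepsilon||\dot\nu|\\
&\le-\frac\mu2|\varepsilon|^2+c\omega\big(|w|^2+|\vartheta-w|^2\big).
\end{aligned}
\end{equation}
Define
\[
E=\frac12|v|_q^2+\frac{k_d}{2\sigma}|\vartheta|^2+|\varepsilon|^2 .
\]
The first term has derivative $v^Tf$ and the second has derivative $k_d\vartheta^T(v-\dot q_d-\vartheta)$. The products $k_dv^T\vartheta$ cancel. Using $c|v||\varepsilon|\le\frac\mu4|\varepsilon|^2+c\omega|v|^2$, we obtain
\begin{equation}\label{eq:energy}
\begin{aligned}
\dot E\le{}&-k_p\psi(e)^Tv-k_d|\vartheta|^2-\frac\mu4|\varepsilon|^2+c(|v|+|\vartheta|)\\
&+c\omega(1+|v|^2+|\vartheta|^2)+c|v|(|\eta|+|d|).
\end{aligned}
\end{equation}

\emph{Step 2: property (P2).}
Let $\psi=S$, so that the first term in \eqref{eq:energy} is at most $c|v|$. Put
\begin{equation}\label{eq:Z}
Z=J(q,v)^T\vartheta/\sigma+h(q,v).
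\end{equation}
Then $|Z|\le c(1+E)$. The derivative of $\vartheta/\sigma$ is $v-\dot q_d-\vartheta$, so Lemma~\ref{lem:escape} and Young's inequality give
\begin{equation}\label{eq:Zdot}
\dot Z\ge\frac12|v|_q^2-c(1+|\vartheta|^2)-c\Big(1+\frac{|\vartheta|}\sigma\Big)|f|.
\end{equation}
By \eqref{eq:force}, the last term has absolute value at most
\[
c(1+|\vartheta|^2+|\varepsilon|^2)+c\sqrt{1+E}\,(|\eta|+|d|).
\]

Let $W=1+E-\kappa Z$. First choose $\kappa>0$ so small that $\frac12(1+E)\le W\le2(1+E)$, and that $-\kappa\dot Z$ contributes at most $k_d/4$ to the coefficient of $|\vartheta|^2$. Then, for all sufficiently small $\omega$, \eqref{eq:energy} and \eqref{eq:Zdot} yield
\[
\dot W\le c-\frac\kappa4|v|_q^2-\frac{k_d}2|\vartheta|^2-|\varepsilon|^2+c\sqrt W(|\eta|+|d|).
\]
Since $W\ge1/2$, there is $\alpha>0$, independent of $\sigma$ and $\mu$, such that
\[
\frac d{dt}\sqrt W\le-\alpha\sqrt W+c(1+|\eta|+|d|).
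\]
In particular, solutions exist for all positive times. As $\eta$ decays exponentially, integration gives (P2), possibly with a smaller $\alpha$. For $d=0$ we also obtain the following.
\begin{enumerate}[label=($*$)]
\item There is $R>0$, independent of $\sigma$ and $\mu$, such that solutions starting in a bounded set remain in
\[
\Omega=\{X:\ |w|\le R,\ |\psi(e)|\le R\}
\]
after a bounded time, and remain bounded until then. These bounds are uniform in $t_0$.
\end{enumerate}

\emph{Step 3: property (P1) follows from $(*)$.}
Let $d=0$, and write $S=S(e)$ and $\tilde\vartheta=\vartheta-w$. The error equation is
\begin{equation}\label{eq:error}
M(q)\dot w+C(q,v)w=-k_p\psi(e)-k_dw-f_1-k_d\tilde\vartheta+\Delta,
\end{equation}
where
\[
f_1=\big(M(q)-M(q_d)\big)\ddot q_d+\big(C(q,v)-C(q_d,\dot q_d)\big)\dot q_d+g(q)-g(q_d).
\]
Periodicity gives $|f_1|\le c_0(|w|+|S|)$. Here and below, $c_0$ denotes constants that are also independent of $k_p$ and $k_d$.

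Let $\Psi$ be defined by $\nabla\Psi=\psi$ and $\Psi(0)=0$. For both choices of $\psi$, it is proper, and we have $\Psi\ge|S|^2/2$ and $S^T\psi\ge|S|^2$. We use the standard function for PD control with feedforward, see \cite{KSL}:
\[
V_0=\tfrac12w^TM(q)w+k_p\Psi(e)+S^TM(q)w .
\]
For large $k_p$ it is positive definite and proper, uniformly in $t$. We have $|\dot S|\le|w|$ and, because $|S|\le1$,
\[
|S^TC(q,v)^Tw|\le c_0(|w|^2+|S||w|).
\]
Hence \eqref{eq:error} gives
\[
\dot V_0\le-\Big(\frac{k_d}2-c_0\Big)|w|^2-\Big(k_p-\frac{k_d}2-c_0\Big)|S|^2+(|w|+|S|)\,|\Delta-k_d\tilde\vartheta| .
\]
Choose $\underline k$ so that, for $k_p\ge k_d>\underline k$, the function $V_0$ is positive definite and proper and both coefficients in large parentheses are at least $2$.

On $\Omega$ we have $|\psi(e)|\le c|S|$, and therefore
\[
|\dot w|\le c(|w|+|S|+|\tilde\vartheta|+|\varepsilon|+|\eta|).
\]
We combine this with $\dot{\tilde\vartheta}=-\sigma\tilde\vartheta-\dot w$, with \eqref{eq:eps} and with Young's inequality. On $\Omega$ the result is
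\[
\begin{aligned}
\frac d{dt}\big(V_0+|\tilde\vartheta|^2+|\varepsilon|^2\big)\le{}&-\Big(\frac32-c\omega\Big)(|w|^2+|S|^2)-(2\sigma-c)|\tilde\vartheta|^2\\
&-\Big(\frac\mu2-c\Big)|\varepsilon|^2+c|\eta|^2 .
\end{aligned}
\]
Take $\sigma$ large and $\omega$ small, and add a large multiple of a quadratic Lyapunov function for $\eta$. We obtain a function $V(t,X)$ that lies between two class $\mathcal K_\infty$ functions of $|X|$ and satisfies
\[
\dot V\le-\big(|w|^2+|S|^2+|\tilde\vartheta|^2+|\varepsilon|^2+|\eta|^2\big)\qquad\text{on }\Omega .
\]
The set $\Omega$ is a neighborhood of the origin, so the origin is uniformly stable. Together with $(*)$, the same inequality gives uniform global boundedness and uniform global attractivity. This proves (P1). \qed

\subsubsection*{Proof that (iii) implies (iv)}
Take $q_d=0$, and start the actuator and all filters at zero. Together they form a globally Lipschitz system driven by $q$, so they define a position feedback of linear growth. For $q(0)\in[0,2\pi]^n$, every component of $X(0)$ other than $w(0)=v(0)$ is bounded. For large $T$, property (P2) gives \eqref{eq:brake} with $\lambda_0=1/2$. \qed

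\subsubsection*{Proof that (iv) implies (i)}
Suppose that $\mathcal F$ satisfies \eqref{eq:brake} and that $M$ is trapping. For each integer $j\ge1$ there is a curve $\gamma_j$ on $[0,\ell_j]$, with $\ell_j\ge j$ and unit initial speed, whose impulse is at most $1/j$ and which stays within $\ell_j/j$ of its starting point. By periodicity we may assume that it starts in $[0,2\pi]^n$. Let $f_j$ be its force. The speed changes at a rate of at most $c|f_j|$, so the final speed is at least $1-c/j$.

Put $\lambda=\ell_j/T$ and $q(t)=\gamma_j(\lambda t)$. This curve is a solution of the closed loop on $[0,T]$ for the disturbance
\[
d(t)=\lambda^2f_j(\lambda t)+g(q(t))+Kq(t)-\mathcal F[q](t).
\]
We have $\sup_{[0,T]}|q|\le c(1+\lambda/j)$, so linear growth gives $\int_0^T|d|\,dt\le c(1+\lambda/j)$. Inequality \eqref{eq:brake} becomes
\[
(1-c/j)\lambda\le\lambda_0\lambda+c(1+\lambda/j).
\]
Dividing by $\lambda$ and letting $j\to\infty$ gives $1\le\lambda_0$, a contradiction. \qed

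\subsection{Proof of Theorem \ref{thm:linear}}
Order the coordinates so that $M$ depends only on $q_n$. A bar denotes the first $n-1$ components of a vector.

\emph{Step 1: an explicit drift momentum.}
By completing the square, we can write
\[
|v|_q^2=p^TN^{-1}p+av_n^2,\qquad p=\overline{Mv}=N(\bar v+bv_n),
\]
where the matrix $N>0$, the vector $b$ and the scalar $a>0$ are periodic functions of $q_n$. Along a motion with force $f$ we have $\dot p=\bar f$. Choose $L$ such that $p^TN^{-1}p\le L^2|p|^2/2$ always holds, and define
\[
\chi=\operatorname{sign}(v_n)\big(|v|_q-L|p|\big)_+ .
\]
Where $|v|_q\ge L|p|$, we have $av_n^2\ge|v|_q^2/2$. It follows that $\chi$ is Lipschitz on $\US$ and, by homogeneity, locally Lipschitz everywhere.

Let $\iota(t)=1$ when $\chi\ne0$ and $\iota(t)=0$ otherwise. An absolutely continuous function has zero derivative almost everywhere on its zero set, and $\frac d{dt}|v|_q=v^Tf/|v|_q$ for $v\neq0$. Hence, almost everywhere,
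\begin{equation}\label{eq:chi}
|\dot\chi-\iota\,\zeta f_n|\le c\,\iota|\bar f|,
\end{equation}
where $\zeta=|v_n|/|v|_q$ lies in $[1/c,c]$ whenever $\iota=1$. In particular, $\chi$ is conserved by free motions.

Write $b=b_0+dB/dq_n$, with $b_0$ constant and $B$ periodic, and set
\[
J=(p,\ b_0^Tp+\chi),\qquad h=p^TB(q_n).
\]
A direct computation gives
\[
J^Tv+\dot h=p^TN^{-1}p+\chi v_n+\bar f^{\,T}B .
\]
The first two terms on the right are nonnegative, and they vanish together only if $v=0$. By compactness and homogeneity their sum is at least $|v|_q^2/c$. Since $h$ is bounded on $\US$, integration along free motions gives \eqref{eq:drift} for large $T$. So $J$ is a drift momentum, and the first claim follows from Theorem~\ref{thm:main}.

After multiplying $J$ and $h$ by a constant, we have also proved \eqref{eq:escape} with $|f|$ replaced by $|\bar f|+\iota|f_n|$.

\emph{Step 2: the linear controller.}
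Let $\psi(e)=e$ and $d=0$, and keep the conventions on $c$ and $\omega$ from the previous proof. By Step 3 of the proof that (ii) implies (iii), it suffices to establish $(*)$. Set
\[
F=1+|\vartheta|+|\varepsilon|+|\eta|,\qquad Q=|\bar q|+\iota|q_n| .
\]
Since $q_d$ is bounded, \eqref{eq:force} gives $|f+k_pq|\le cF$. Define $Z$ by \eqref{eq:Z}, with the functions $J$ and $h$ just constructed. The improved form of \eqref{eq:escape} yields
\begin{equation}\label{eq:Zlin}
\dot Z\ge\tfrac12|v|_q^2-cF^2-c(1+|\vartheta|/\sigma)Q .
\end{equation}

We need a further function to dominate $Q$. Using $\dot p=\bar f$, inequality \eqref{eq:chi}, the identity $\frac d{dt}(Mv)=C^Tv+f$ and the bound $S(q)^Tq\ge|q|-1$, we find
\begin{align*}
\tfrac d{dt}(\bar q^{\,T}p)&\le c|v|^2-k_p|\bar q|^2+c|\bar q|F,\\
\tfrac d{dt}(q_n\chi)&\le c|v|^2-\iota\,q_n^2/c+c\,\iota|q_n|(|\bar q|+F),\\
\tfrac d{dt}\big(S(q)^TMv\big)&\le c|v|^2-k_p|q|+cF .
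\end{align*}
Let $Y=A\,\bar q^{\,T}p+q_n\chi+S(q)^TMv$. For a large enough constant $A$, Young's inequality gives
\begin{equation}\label{eq:Y}
\dot Y\le c|v|^2+cF^2-Q^2/c-k_p|q|,\qquad|Y|\le c(1+|q|)|v| .
\end{equation}

The function $E_1=E+\frac12k_p|q|^2$ satisfies \eqref{eq:energy} without its first term, because $k_p(q-e)^Tv=k_pq_d^Tv\le c|v|$. Define
\[
W=1+E_1-\kappa Z+\kappa'Y .
\]
Choose $\kappa>0$ small, then $\kappa'>0$ small compared with $\kappa$, and then $\omega$ small. We obtain $\frac12(1+E_1)\le W\le2(1+E_1)$ and, from \eqref{eq:Zlin} and \eqref{eq:Y},
\[
\begin{aligned}
\dot W\le{}&c(1+|\eta|^2)-\frac\kappa4|v|_q^2-\frac{k_d}2|\vartheta|^2-|\varepsilon|^2-\kappa'k_p|q|\\
&+\Big[c\Big(1+\frac{|\vartheta|}\sigma\Big)Q-\frac{\kappa'}cQ^2\Big].
\end{aligned}
\]
With $\kappa'$ fixed, the bracket is at most $c+c|\vartheta|^2/\sigma^2$. For large $\sigma$ we conclude that
\[
\dot W\le-\alpha\sqrt W+c(1+|\eta|^2),
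\]
with $\alpha,c>0$ independent of $\sigma$ and $\mu$. Since $\eta$ decays exponentially and $|e|+|w|\le c\sqrt W$, property $(*)$ follows. \qed

\subsection{Proof of Proposition \ref{prop:trap}}
Take $z(0)=0$. While $q$ is in the annulus we have $|e|\le3$, hence $|z|\le3$, and $\tau$ is bounded. Let $P=\beta(r)(\dot\theta+\dot r)$ and $G=q_1\tau_2-q_2\tau_1$. The equations of motion are
\begin{equation}\label{eq:polar}
\dot P=G,\qquad\ddot r=\frac{\beta'(r)}{2\beta(r)^2}P^2+O(1),\qquad\dot\theta=\frac P{\beta(r)}-\dot r .
\end{equation}
The implied constants may depend on the gains, which are fixed. The moment $G$ is a smooth function of $(r,\theta,t,z)$, bounded together with its first derivatives.

\emph{Step 1: the average of $G$ over $\theta$ equals $1$.}
The term $-k_pe-k_d\vartheta$ is a multiple of $q$ plus a vector independent of $\theta$, so its moment has zero average. The moment of $M(q)\ddot q_d$ is odd in $q$, so it also has zero average.

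By rotational invariance, the average moment of $C(q,\dot q_d)\dot q_d$ is the same for all unit vectors $\dot q_d$. Summing over the two coordinate vectors, we see that it is half the average moment of $\operatorname{div}M-\frac12\nabla\operatorname{tr}M$. The gradient is radial and has no moment. In the orthonormal polar frame, the entries of $M$ depend only on $r$, and $M_{r\theta}=\beta/r$. The moment of $\operatorname{div}M$ is therefore
\[
r^{-1}\partial_r(r^2M_{r\theta})=r^{-1}\partial_r(r^2+1)=2 .
\]

\emph{Step 2: acceleration near the circle.}
For $P>0$ put $y_\pm=\dot r/P\pm(r-1)/2$. For small $\delta>0$ and large $P_0$, consider the region
\[
|y_+|\le\delta,\qquad|y_-|\le\delta,\qquad P\ge P_0 .
\]
In it we have $|r-1|\le2\delta$ and $|\dot r|\le\delta P$. Let $\Theta=\int_0^\theta\beta(r)(G-1)\,d\theta'$, with $r$, $t$ and $z$ held fixed. By Step 1 it is periodic in $\theta$, so it is bounded together with its first derivatives. By \eqref{eq:polar},
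\[
\frac d{dt}\Big(P-\frac\Theta P\Big)=1+O(\delta)+O(1/P)\ge\frac12 .
\]
Take $P_0$ so large that also $|\Theta|/P_0\le1/2$. If $P(0)=P_0+2$, then $P(t)\ge P_0+1+t/2$ for as long as $|y_\pm|\le\delta$.

\emph{Step 3: some solution stays near the circle.}
We have $\beta'/(2\beta^2)=(r-1)/4+O((r-1)^2)$. So, in the same region,
\[
\dot y_\pm=P\Big(\pm\frac{y_\pm}2+O(\delta^2)+O(P^{-2})\Big).
\]
Choose $\delta$ small and then $P_0$ large. The flow then points strictly inward on the faces $y_-=\pm\delta$, and strictly outward on the faces $y_+=\pm\delta$.

Fix $\theta(0)=0$, $y_-(0)=0$ and $P(0)=P_0+2$, and let $y_+(0)$ range over $[-\delta,\delta]$. The values whose solutions leave through $y_+=\delta$ form a relatively open set that contains $\delta$. Those whose solutions leave through $y_+=-\delta$ form a disjoint relatively open set that contains $-\delta$. The interval is connected, so some solution never leaves. Along it $q$ is bounded and $P\to\infty$, and therefore $|\dot q|\to\infty$. \qed

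\end{document}
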